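# Near-optimal rational interpolants of linear degree for convex criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider analytic interpolation problems, scalar or vector valued, whose rational data have McMillan degree $n$ and do not degenerate on the unit circle. We show that every solution bounded by one can be replaced by a rational solution of degree $O(n\varepsilon^{-1}\log^4(1/\varepsilon))$ which loses at most $\varepsilon$ in the peak value and in the mean value of every convex 1-Lipschitz criterion. The constant is absolute. Secondly, we show that degree of order $n/\varepsilon$ can be necessary for peak values. Finally, we apply the result to multi-objective and structured $H^\infty$ model matching and to multichannel spectrum approximation, including the Alpha and Kullback-Leibler divergences. In the latter application the spectra must satisfy a fixed coercivity bound and a fixed bound on their positive real parts.

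## 1 Introduction

Let $y$ be a stationary process with $m$ components and let $\Psi$ be a rational prior for its spectral density. Let $\Sigma$ be the state covariance of a stable filter bank $G(z)=(zI-A)^{-1}B$ of order $n$ fed by $y$. The spectrum approximation problem asks for a density $\Phi$ near $\Psi$ such that
$$\int G\Phi G^*=\Sigma .\tag{1}$$
Integrals without limits are mean values over the unit circle $\mathbb T$. Constraint (1) prescribes interpolation conditions for the positive real part of $\Phi$, and conditions of the same kind describe the closed-loop maps achievable with a given plant. In both settings the solution has to be realized by a filter, so one wants it rational and of moderate degree.

The established approach is to choose a criterion whose optimizer has this property. Examples are the entropy functionals of [2, 3], the Kullback-Leibler divergence minimized in its second argument [4], the Hellinger and Itakura-Saito distances [5, 6] and, for suitable priors, the Beta family [7].

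Zorzi [1] treated the scalar Alpha divergence with $\alpha=1-1/\nu$ and $\nu$ a positive integer. His solution $\Psi(1+G^*\Lambda G/\nu)^{-\nu}$ has degree at most $\deg\Psi+2n\nu$. For fixed $\Lambda$ it lies within $O(1/\nu)$ of the non-rational form $\Psi e^{-G^*\Lambda G}$ required by the principle of minimum discrimination information (MinxEnt). This suggests a rate of exchange: degree $n\nu$ for error $1/\nu$. The argument rests on a closed form, however, and [1] finds none for the multichannel Alpha divergence.

Much less is known when the criterion is imposed by the application. Optimizers need not be rational, even for a diagonal $2\times2$ model matching problem [8]. For one scalar function with values in a planar region, a conformal map reduces matters to Pick's theorem [8, 9], but this reduction is not available for vector functions. Expansions in a fixed basis converge [10], yet the error bounds given and reviewed in [11] depend on the decay rate, or on the poles and residues, of the unknown optimizer.

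Our aim is to show that the rate of exchange suggested by [1] is a general law. For nondegenerate data of degree $n$ and solutions bounded by one, degree $Cn\varepsilon^{-1}\log^4(1/\varepsilon)$ gives accuracy $\varepsilon$ for all convex 1-Lipschitz criteria at once, and the interpolation conditions are met exactly (Theorem 5.1). The constant $C$ does not depend on the number of channels, on the separation of the nodes, or on their distance from the circle. The bound is optimal up to the logarithm (Theorem 7.1).

## 2 Interpolation problem with convex criteria

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\deg$ for the McMillan degree. The space $H^\infty$ consists of the bounded analytic functions, of the appropriate size, on the unit disc. A rational function is *stable* if it belongs to $H^\infty$. The letter $C$ denotes absolute constants, which may change from line to line.

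Let $H$ and $U$ be stable rational matrices of sizes $k\times1$ and $k\times p$, with $\deg[H\ \,U]\le n$ and $n\ge1$. We assume throughout that $U$ *has full column rank on* $\mathbb T$. The set of interpolants is
$$\mathcal I:=\{H+Uq\;|\;q\in H^\infty\}.$$
A square $U$ gives tangential Nevanlinna-Pick conditions. A tall $U$ also imposes linear relations among the components.

**Problem 2.1.** Given $T\in\mathcal I$ and $0<\varepsilon\le1/2$, find a rational $T_\varepsilon\in\mathcal I$ of small degree such that, for every convex 1-Lipschitz function $\phi:\mathbb C^k\to\mathbb R$,
$$\max_{\mathbb T}\phi(T_\varepsilon)\le\operatorname*{ess\,sup}_{\mathbb T}\phi(T)+\varepsilon\|T\|_\infty,\tag{2}$$
$$\int\phi(T_\varepsilon)\le\int\phi(T)+\varepsilon\|T\|_\infty.\tag{3}$$

One may think of $T$ as the optimizer of a design problem. If $T$ takes values in a convex set $K$, then (2) keeps $T_\varepsilon$ within $\varepsilon\|T\|_\infty$ of $K$. We do not ask $T_\varepsilon$ to be close to $T$.

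In Sections 3–5 we replace the disc by the upper half-plane $\mathbb C_+$, sending $0$ to $i$. Degrees and norms are preserved, and $\int$ becomes integration against $dx/(\pi(1+x^2))$. We use the following classical facts.

* **(F1)** We can write $U=VU_o$, where $V$ and $U_o$ are stable rational of degree at most $n$, $V^*V=I$ on the boundary, and $U_o$ has a stable inverse [12].
* **(F2)** If $W$ is a rational column, bounded on the boundary, and $\gamma>\operatorname{dist}_{L^\infty}(W,H^\infty)$, then $\|W-h\|_\infty\le\gamma$ for some stable rational $h$ with $\deg h\le\deg W$ (Nehari's theorem in the form of [13]).
* **(F3)** If a function is analytic on a disc and omits $0$ and $1/2$, then on the concentric disc of half the radius it is bounded in terms of any upper bound for its modulus at the centre (Schottky's theorem [14]).
* **(F4)** For a column $g\in L^\infty(\mathbb R)$, $\operatorname{dist}(g,H^\infty)$ is the supremum of $|\int_{\mathbb R}g^Th\,dx|$ over the unit ball of $H^1(\mathbb C_+)$. Every $h\in H^1$ satisfies $\int_{\mathbb R}h\,dx=0$ and $\|Mh\|_1\le C\|h\|_1$, where $Mh(t):=\sup_{|x-t|\le y}|h(x+iy)|$ [15]. The constant does not depend on the dimension, because $|h|^{1/2}$ is majorized by its Poisson integral.

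The solution will be obtained by averaging $T$ over regions where the data are nearly constant. Averaging respects convex criteria. The difficulty is to keep the average nearly analytic without paying for the number of frequency scales which separate the poles of the data.

## 3 Scales of the data

Let $\Theta$ be a finite Blaschke product in $\mathbb C_+$ with $\Theta(i)=0$, and define
$$S:=\Theta^{-1}(\{0,1/2\}),\qquad N:=|S|\le2\deg\Theta,\qquad d(x):=\operatorname{dist}(x,S)\quad(x\in\mathbb R).$$
For a nonempty $X\subseteq S$ let $c$ be the smallest real part of a point of $X$, and put
$$r_-:=\max_{a\in X}|a-c|,\qquad r_+:=\min_{a\in S\setminus X}|a-c|,$$
with $r_+=\infty$ if $X=S$. We call $X$ a *cluster* if $r_+>100r_-$. Its *neck* is the annulus
$$\mathcal A:=\{z\in\mathbb C\;|\;10r_-<|z-c|<r_+/10\}.$$
The *depth* of $z\in\mathcal A$ is
$$\ell(z):=\min\Big\{\log\frac{|z-c|}{10r_-},\ \log\frac{r_+}{10|z-c|}\Big\},$$
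and $\ell:=0$ outside the necks. Directly from the definition,
$$0.9|z-c|\le\operatorname{dist}(z,S)\le1.1|z-c|\qquad(z\in\mathcal A).\tag{4}$$
In particular $|\ell'|\le1.1/d$ almost everywhere on $\mathbb R$.

The next lemma is an elementary form of the thick-thin decomposition of a punctured sphere. Its proof uses the farthest-point ordering of [16].

**Lemma 3.1.** *There are fewer than $2N$ necks, they are pairwise disjoint, and*
$$\int_{\mathbb R\cap\{\ell=0\}}\frac{dx}{d(x)}\le CN .$$

**Proof.** Let $X,X'$ be clusters, with primes marking the parameters of $X'$. If they share a point and $r_-\le r'_-$, every point of $X$ is within $3r'_-<r'_+$ of $c'$, so $X\subseteq X'$. Thus two clusters are nested or disjoint, and there are at most $2N-1$ of them.

If $X\subsetneq X'$, then $|c-c'|\le r'_-$ and $r_+\le2r'_-$, so $\mathcal A$ lies in the hole of $\mathcal A'$. If $X\cap X'=\emptyset$, then $r_+\le|c-c'|+r'_+/100$, and symmetrically. Hence $r_++r'_+\le3|c-c'|$ and the necks are again disjoint.

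Let $x\in\mathbb R$ lie in no neck, put $d=d(x)$, and let $a\in S$ be nearest to $x$. We claim that some $b\in S\cup\overline S$ satisfies
$$d/100\le t:=|a-b|\le100d,$$
where $\overline S$ is the complex conjugate set. Otherwise, since $|a-\bar a|\le2d$, we have $\operatorname{Im}a<d/200$. The set $X=\{b\in S:|b-a|<d/100\}$ then has $|c-a|\le0.015d$, $r_-\le d/40$ and $r_+\ge99d$. It is a cluster whose neck contains $x$, a contradiction.

Enumerate $S\cup\overline S$ as $a_1,\dots,a_{2N}$, each $a_j$ being farthest from its predecessors. Its distance $\delta_j$ from them is nonincreasing in $j$, with $\delta_1=\infty$. Every point of $S\cup\overline S$ is within $t/3$ of some $a_j$ with $\delta_j>t/3$. Choose such points for $a$ and for $b$. They are distinct and at most $5t/3$ apart, so the later one satisfies $t/3<\delta_j\le5t/3$. Therefore $x$ belongs to one of the sets
$$\{x\;|\;|x-a_j|\le C\delta_j,\ d(x)\ge\delta_j/C\},\qquad 2\le j\le2N.$$
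Each of them contributes at most a constant to the integral. ∎

We call a rational matrix $D$ *subordinate* to $\Theta$ if $|D|\le1$ on $\mathbb C_+$ and $D/\Theta$ has no poles in the lower half-plane.

**Lemma 3.2.** *Let $D$ be subordinate to $\Theta$. For real $x$ and $|w-x|\le d(x)/4$,*
$$|D(w)-D(x)|\le C|w-x|/d(x).\tag{5}$$
*For every neck there is a constant matrix $D_{\mathcal A}$ such that*
$$|D(z)-D_{\mathcal A}|+|(z-c)D'(z)|\le Ce^{-\ell(z)}\qquad(z\in\mathcal A).\tag{6}$$

**Proof.** By the maximum principle $|D|\le\max\{1,|\Theta|\}$ on $\mathbb C$. Outside $S\cup\overline S$ the function $\Theta$ is analytic and omits $0$ and $1/2$, and $|\Theta|=1$ on $\mathbb R$. By (F3), $|D|\le C$ on the disc $|w-x|\le d(x)/2$, and Cauchy's estimate gives (5).

Let $2r_-\le s\le r_+/2$. The open discs of radius $s/2$ centred on the circle $|z-c|=s$ miss $S\cup\overline S$. Starting from the real point $c+s$ and applying (F3) a fixed number of times, we get $|D|\le C$ on the whole circle. Let $D_{\mathcal A}$ be the constant term of the Laurent series of $D$ in this annulus. Cauchy's estimates bound the left side of (6) by $C(r_-/|z-c|+|z-c|/r_+)$. ∎

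## 4 The averaging operator

Fix $0<\eta\le1/100$. Let $\tau$ be a centred Gaussian variable of variance $\eta^2$, conditioned on $|\tau|\le1/2$, so that $\mathbb E|\tau|\le\eta$. For $z=x+iy$ with $y\ge0$ define
$$\sigma(z):=z+i\eta\max\{d(x)-y,0\},\qquad\chi(z):=\min\{1,\eta\ell(z)\},$$
$$\psi_\tau(z):=c+(z-c)e^{\tau\ell(z)}\ \text{ in a neck},\qquad\psi_\tau(z):=z\ \text{ elsewhere}.$$
In the variable $\log|z-c|$, the depth is the distance from the ends of the neck. Hence $\psi_\tau$ maps each neck into itself, is locally bi-Lipschitz, and satisfies $\ell(\psi_\tau(z))\ge\ell(z)/2$.

In each neck choose a point $\zeta_{\mathcal A}\in\mathbb C_+$ at which $\chi$ is maximal. For a bounded continuous $f$ on $\mathbb C_+$ put
$$Pf(z):=(1-\chi(z))\,\mathbb E f(\sigma(\psi_\tau(z)))+\chi(z)f(\zeta_{\mathcal A}),\tag{7}$$
where $\mathcal A$ is the neck containing $z$. The last term is absent outside the necks.

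Thus $Pf(z)$ is the mean of $f$ under a probability measure on $\mathbb C_+$. The shift $\sigma$ smooths $f$ at the scale of the data. The random dilation smooths it more strongly as the depth grows. Beyond depth $1/\eta$ the function is replaced by a constant.

**Proposition 4.1.** *Let $f\in H^\infty$ be a column with $\|f\|_\infty\le1$, and let $D$ be subordinate to $\Theta$. Then, on $\mathbb R$,*
$$|P(Df)-D\,Pf|\le C\eta,\tag{8}$$
$$\operatorname{dist}(Pf,H^\infty)\le C\eta\log(1/\eta).\tag{9}$$

**Proof.** For (8) it suffices to bound the mean of $|D(w)-D(x)|$ over the points $w$ used in (7). By (5), $|D(\sigma(t))-D(t)|\le C\eta$ for all real $t$. For $x$ in a neck, integration of (6) along the segment from $x$ to $\psi_\tau(x)$ gives
$$|D(\psi_\tau(x))-D(x)|\le C|\tau|\ell(x)e^{-\ell(x)/2}\le C|\tau|.$$
Both $x$ and $\zeta_{\mathcal A}$ have depth at least $s=\chi(x)/\eta$, so $\chi(x)|D(\zeta_{\mathcal A})-D(x)|\le C\eta se^{-s}\le C\eta$. This proves (8).

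For (9) we estimate $\bar\partial Pf$, as is customary in the corona problem [15]. Let $F=f\circ\sigma$. We have $|f'(w)|\le1/\operatorname{Im}w$ and $\operatorname{Im}\sigma(z)\ge(y+\eta d(x))/2$. Moreover $\sigma(z)-z$ is $2\eta$-Lipschitz and vanishes for $y\ge d(x)$. Hence, almost everywhere,
$$|\partial F|\le\frac{C}{y+\eta d(x)},\qquad|\bar\partial F|\le\frac{C\eta\,\mathbf 1_{\{y<d(x)\}}}{y+\eta d(x)}.\tag{10}$$
Outside the necks $Pf=F$. In a neck, (4) gives $y+d(x)\ge0.9|z-c|$, so the denominators in (10) may be replaced by $y+\eta|z-c|$. The map $\psi_\tau$ multiplies this quantity by $\lambda=e^{\tau\ell(z)}$, while $|\partial\psi_\tau|\le2\lambda$ and $|\bar\partial\psi_\tau|\le|\tau|\lambda$. The chain rule yields
$$|\bar\partial(F\circ\psi_\tau)|\le\frac{C(|\tau|+\eta)}{y+\eta|z-c|}.$$
Since $|\nabla\chi|\le\eta/|z-c|$, it follows that
$$|\bar\partial Pf|\le\frac{C\eta}{y+\eta|z-c|}\qquad\text{on }\mathcal A\cap\mathbb C_+.\tag{11}$$

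The function $Pf$ is Lipschitz on the closed half-plane. It is constant for large $|z|$, because $S$ is a cluster. For $h\in H^1$, Green's formula, applied to $h(\cdot+i\delta)$ with $\delta\downarrow0$, gives
$$\Big|\int_{\mathbb R}(Pf)^Th\,dx\Big|\le2\iint_{\mathbb C_+}|\bar\partial Pf|\,|h|\,dx\,dy .$$
By (10), the part outside the necks is at most
$$\int_{\mathbb R}Mh(x)\int_0^{d(x)}\frac{C\eta\,dy}{y+\eta d(x)}\,dx\le C\eta\log(1/\eta)\|Mh\|_1.$$
In a neck write $z=c\pm s\cos\theta+is\sin\theta$ with $0<\theta\le\pi/2$. Since $1-\cos\theta\le\sin\theta$, we have $|h(z)|\le Mh(c\pm s)$. By (11) the neck contributes at most
$$\int_{\mathcal A\cap\mathbb R}Mh\,dx\int_0^{\pi/2}\frac{C\eta\,d\theta}{\sin\theta+\eta}\le C\eta\log(1/\eta)\int_{\mathcal A\cap\mathbb R}Mh\,dx .$$
The necks are disjoint, so summation and (F4) give (9). ∎

The following consequence will take care of mean values.

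**Proposition 4.2.** *If $u$ is harmonic on $\mathbb C_+$ and $0\le u\le1$, then*
$$\int Pu\le u(i)+C\eta\log^2(1/\eta).$$

**Proof.** The factor $\Theta_0(z)=(z-i)/(z+i)$ is subordinate to $\Theta$. Write a scalar $F\in H^\infty$ as $F(i)+\Theta_0F_1$, with $\|F_1\|_\infty\le2\|F\|_\infty$. Since $\int\Theta_0h=0$ for $h\in H^\infty$, Proposition 4.1 gives
$$\Big|\int PF-F(i)\Big|\le C\eta\log(1/\eta)\|F\|_\infty.\tag{12}$$
On the strip $0\le\operatorname{Re}s\le1$ define
$$\beta(s):=\int_0^s\frac{dt}{1+\eta\cos t}.$$
There $\operatorname{Re}\cos t\ge\frac12\cosh\operatorname{Im}t$, so $|\beta'|\le1$ and $|\beta|\le C\log(1/\eta)$. As $\beta$ is imaginary on the imaginary axis, $\operatorname{Re}\beta(s)\le\operatorname{Re}s$. Also $\beta(s)\ge s-\eta$ for $0\le s\le1$.

Let $v$ be analytic, with $\operatorname{Re}v=1-u$ and $v(i)$ real. Then $F=1-\beta\circ v$ satisfies $\operatorname{Re}F\ge u$ and $F(i)\le u(i)+\eta$. Since $P$ is positive, (12) concludes the proof. ∎

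## 5 Rational solutions

Let $f\in H^\infty$ be a column with $\|f\|_\infty\le1$. We approximate $Pf$ first locally and then on the whole line. Put
$$\rho(x):=\frac{d(x)(\eta+\chi(x))}{100},\qquad L:=\lceil\log_2(1/\eta)\rceil .$$
The function $\rho$ is 1-Lipschitz and $\rho\le d/50$.

**Lemma 5.1.** *For every real $t$ there is a rational column $W_t$ of degree at most $L$ such that $|W_t|\le C/\eta$ on $\mathbb R$ and*
$$|W_t(x)-Pf(x)|\le C\eta\qquad\text{for }|x-t|\le\rho(t)/4.$$
*If $t\in\mathcal A$ and $\chi(t)=1$, then $W_t\equiv f(\zeta_{\mathcal A})$.*

**Proof.** We first construct a function $g$, analytic and bounded by $2$ on the disc $|z-t|<\rho(t)$, with $|g-Pf|\le C\eta$ on the real diameter. On this diameter
$$d(x)\ge0.98\,d(t),\qquad|\ell(x)-\ell(t)|\le(\eta+\chi(t))/50.\tag{13}$$
Write $w_\tau(x)=\sigma(\psi_\tau(x))=\psi_\tau(x)+i\eta d(\psi_\tau(x))$.

*Case $\ell(t)\le1$.* On the diameter $\ell\le2$, $\chi\le2\eta$ and $|\psi_\tau'-1|\le C|\tau|$. Hence $w_\tau(x)-x$ is $C(|\tau|+\eta)$-Lipschitz there. By (4) and (13), $\operatorname{Im}w_\tau(x)\ge\eta d(t)/4\ge\rho(t)$. Therefore
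$$g(z):=\mathbb Ef(z-t+w_\tau(t))$$
is analytic and bounded by one on the disc. Since $|f'(w)|\le1/\rho(t)$ when $\operatorname{Im}w\ge\rho(t)$, we get $|g-Pf|\le C\,\mathbb E(|\tau|+\eta)+4\eta\le C\eta$.

*Case $\ell(t)>1$.* Now (13) gives $|\ell(x)-\ell(t)|\le\min\{1,\eta\ell(t)\}$. The diameter lies in the neck of $t$, and $|\chi(x)-\chi(t)|\le\eta$. Put
$$s(z):=\log\frac{z-c}{t-c},\qquad v(s):=f\big(\sigma(c+(t-c)e^s)\big)\quad(s\in\mathbb R).$$
Then $|s(z)|\le\eta\ell(t)$ on the disc, and $\mathbb Ef(w_\tau(x))=\mathbb Ev(s(x)+\tau\ell(x))$.

Let $\gamma$ be the centred Gaussian density with standard deviation $\eta\ell(t)$. The law of $\tau\ell(x)$ is within $C\eta$ of $\gamma$ in total variation. Indeed, $|\ell(x)/\ell(t)-1|\le\eta$, and the conditioning removes probability at most $4\eta^2$. The convolution $v*\gamma$ is entire and is bounded by $e^{1/2}$ for $|\operatorname{Im}s|\le\eta\ell(t)$. So we may take
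$$g(z):=(1-\chi(t))(v*\gamma)(s(z))+\chi(t)f(\zeta_{\mathcal A}).$$

In both cases put $u=(z-t)/\rho(t)$ and $\xi=u/(1+iu)$. If $|\xi|<1/2$ then $|u|<1$, so the $j$-th Taylor coefficient of $g$ in the variable $\xi$ has norm at most $2^{j+1}$. Let $W_t$ be the Taylor polynomial of degree $L$ in $\xi$. On the real line $|\xi|\le\min\{1,|u|\}$. Thus $|W_t|\le2^{L+2}$ there, and $|W_t-g|\le2^{1-L}$ for $|u|\le1/4$. If $\chi(t)=1$, then $g$ and $W_t$ equal $f(\zeta_{\mathcal A})$. ∎

We join these pieces with rational weights of Shepard's type [17]. No pieces are placed in the deep part of a neck, and this is why the length of the necks does not affect the degree.

**Proposition 5.1.** *There is a rational column $W$ such that $|W-Pf|\le C\eta$ on $\mathbb R$ and*
$$\deg W\le CN\eta^{-1}\log^2(1/\eta).$$

**Proof.** The set $E=\{x\in\mathbb R:\ell(x)\le2/\eta\}$ is a union of at most $4N$ compact intervals. By Lemma 3.1 and (4),
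$$\int_E\frac{dx}{\rho}\le\frac{CN}\eta+CN\int_0^{2/\eta}\frac{d\ell}{\eta+\min\{1,\eta\ell\}}\le\frac{CN}{\eta}\log\frac1\eta .$$
Cut $\mathbb R$ into consecutive closed intervals $I_j$ with $\int_{I_j}dx/\rho=1/160$. As $\rho$ is 1-Lipschitz,
$$\rho(t)/320\le|I_j|\le\rho(t)/80\qquad(t\in I_j).\tag{14}$$
Keep only the intervals which meet $E$. Their number $J$ is at most $CN\eta^{-1}\log(1/\eta)$. Choose $t_j\in I_j\cap E$ and define
$$\omega_j(x):=\frac{|I_j|}{\big((x-t_j)^2+|I_j|^2\big)^L},\qquad W:=\frac{\sum_j\omega_jW_{t_j}}{\sum_j\omega_j}.$$
The column $W$ is bounded on $\mathbb R$ and its entries have a common denominator of degree at most $3LJ$. Hence $\deg W\le3LJ$.

Fix $x\in\mathbb R$. Call $j$ *good* if $|x-t_j|\le\rho(t_j)/4$, or if $x$ and $t_j$ lie in the same neck and $\chi(x)=\chi(t_j)=1$. Call $j$ *bad* otherwise. By Lemma 5.1, $|W_{t_j}(x)-Pf(x)|$ is at most $C\eta$ for good $j$ and at most $C/\eta$ for bad $j$. It suffices to show that the bad indices carry a fraction at most $C\eta^2$ of the total weight.

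*Case $x\in E$.* For bad $j$ we have $\rho(x)\le5|x-t_j|$ and $|I_j|\le|x-t_j|/2$. Hence $\rho(x)/10\le|x-t|\le2|x-t_j|$ for $t\in I_j$, and
$$\sum_{j\text{ bad}}\omega_j(x)\le\int_{|x-t|\ge\rho(x)/10}\Big(\frac2{|x-t|}\Big)^{2L}dt\le4\Big(\frac{20}{\rho(x)}\Big)^{2L-1}.$$
By (14), an interval containing $x$ has weight at least $2^{-L}(80/\rho(x))^{2L-1}$. The ratio is at most $16\cdot8^{-L}\le16\eta^3$.

*Case $x\notin E$.* Then $x$ lies in a neck. After a translation and a reflection we may assume $c=0$ and $x>0$. Let $(a,b)$, with $b\le\infty$, be the component of $\mathbb R\setminus E$ containing $x$, and put $\delta=e^{-1/\eta}$. Since $\chi(t)=1$ for $\delta a\le|t|\le b/\delta$, a bad index satisfies $|t_j|<\delta a$ or $|t_j|>b/\delta$. Note that $r_-\le\delta a$ and that $|I_j|\le(|t_j|+r_-)/100$ for all $j$.

A kept interval $I_{j_0}$ contains $a$, and $a/C\le|I_{j_0}|\le a/100$ by (4) and (14). If $|t_j|<\delta a$, then
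$$|x-t_{j_0}|+|I_{j_0}|\le x-0.98a\le|x-t_j|,$$
so $\omega_j(x)/\omega_{j_0}(x)\le|I_j|/|I_{j_0}|$. These intervals $I_j$ lie in $[-2\delta a,2\delta a]$, so their fraction of the weight is at most $C\delta$.

If $b<\infty$, the indices with $|t_j|>b/\delta$ have total weight at most
$$\int_{|t|>b/(2\delta)}(4/|t|)^{2L}\,dt\le8(8\delta/b)^{2L-1}.$$
A kept interval containing $b$ has length between $b/C$ and $b/100$, and hence weight at least $(2b)^{1-2L}/C$. The ratio is at most $C(16\delta)^{2L-1}\le C\delta$. Since $\delta\le\eta^2$, the proof is complete. ∎

We can now solve Problem 2.1.

**Theorem 5.1.** *Let $H,U$ be stable rational, with $\deg[H\ \,U]\le n$, $n\ge1$, and $U$ of full column rank on $\mathbb T$. For every $T\in\mathcal I$ and $0<\varepsilon\le1/2$ there is a stable rational $q_\varepsilon$ such that $T_\varepsilon=H+Uq_\varepsilon$ satisfies (2) and (3) for all convex 1-Lipschitz $\phi$, and*
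$$\max\{\deg T_\varepsilon,\deg q_\varepsilon\}\le C\,\frac n\varepsilon\,\log^4\frac1\varepsilon .$$
*The constant $C$ is absolute. If $H,U,T$ have real Taylor coefficients, $q_\varepsilon$ can be chosen with real coefficients.*

**Proof.** Factor $U=VU_o$ by (F1) and write $T=H+Vq$. On the boundary $V^*T=V^*H+q$. If $T=0$, then $q=-V^*H$ has degree at most $2n$ and we take $T_\varepsilon=T$. Otherwise we scale so that $\|T\|_\infty=1$.

By (F2) there is a stable rational $q_0$, of degree at most $2n$, with $\|V^*H+q_0\|_\infty\le2$. Put $T_0=H+Vq_0$ and $f=q-q_0$. Then
$$T=T_0+Vf,\qquad\|f\|_\infty\le3,\qquad\|T_0\|_\infty\le4,\qquad\deg[T_0\ \,V]\le Cn .$$
Let $\Theta$ have its zeros at $i$ and at the conjugates of the poles of $[T_0\ \,V]$, with their orders. Then $N\le Cn$, and $T_0/4$ and $V$ are subordinate to $\Theta$.

Proposition 5.1, (9) and (F2) give a stable rational $\tilde f$ such that
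$$\deg\tilde f\le Cn\eta^{-1}\log^2(1/\eta),\qquad\|\tilde f-Pf\|_{L^\infty(\mathbb R)}\le C\eta\log(1/\eta).$$
Define $q_\varepsilon=U_o^{-1}(q_0+\tilde f)$, so that $T_\varepsilon=T_0+V\tilde f$. We apply (8) to $Vf$ and to $T_0\cdot1$, and obtain
$$|T_\varepsilon-PT|\le C\eta\log(1/\eta)\qquad\text{on }\mathbb R .$$

Let $u$ be the Poisson integral of the boundary function $\phi(T)$. Jensen's inequality gives $\phi(T)\le u$ in $\mathbb C_+$, and then $\phi(PT)\le Pu$. Thus
$$\phi(T_\varepsilon)\le Pu+C\eta\log(1/\eta)\qquad\text{on }\mathbb R .$$
Clearly $Pu\le\operatorname{ess\,sup}\phi(T)$. The oscillation of $u$ is at most $2$, so Proposition 4.2 gives $\int Pu\le\int\phi(T)+C\eta\log^2(1/\eta)$. Choosing $\eta=\varepsilon/(C_1\log^2(1/\varepsilon))$, with $C_1$ a large absolute constant, we obtain (2), (3) and the degree bound.

Finally, suppose that $H,U,T$ have real coefficients in the disc. The function $\overline{T_\varepsilon(\bar z)}$ then belongs to $\mathcal I$. It satisfies (2) and (3), as one sees by applying them to $v\mapsto\phi(\bar v)$. By convexity so does its mean with $T_\varepsilon$, and the degree at most doubles. ∎

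## 6 Spectrum approximation and model matching with convex criteria

We return to the disc. Write an $m\times m$ spectral density as $\Phi=F_\Phi+F_\Phi^*$ on $\mathbb T$, where the positive real part $F_\Phi$ is analytic in the disc and $F_\Phi(0)$ is Hermitian. For $\kappa\ge1$ define
$$\mathbb S_\kappa:=\{\Phi\;|\;\Phi\ge\kappa^{-1}I,\ \|F_\Phi\|_\infty\le\kappa\}.$$
Every coercive Hölder continuous density belongs to some $\mathbb S_\kappa$. Let $\mathcal K$ be the set of pairs of Hermitian matrices with eigenvalues in $[(2\kappa)^{-1},3\kappa]$, endowed with the Frobenius norm.

**Theorem 6.1.** *Let $G$ be a stable filter bank of order $n$, let $\Phi,\Psi\in\mathbb S_\kappa$ with $\Psi$ rational, and let $0<\varepsilon\le1/2$. There is a rational density $\Phi_\varepsilon$, with $(\Phi_\varepsilon,\Psi)\in\mathcal K$ on $\mathbb T$, such that*
$$\int G\Phi_\varepsilon G^*=\int G\Phi G^*,\qquad\deg\Phi_\varepsilon\le C_{m,\kappa}\,\frac{n+\deg\Psi}{\varepsilon}\log^4\frac1\varepsilon,$$
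*and, for every convex function $s$ on $\mathcal K$ with Lipschitz constant $L_s$,*
$$\int s(\Phi_\varepsilon,\Psi)\le\int s(\Phi,\Psi)+L_s\varepsilon,\qquad\max_{\mathbb T}s(\Phi_\varepsilon,\Psi)\le\operatorname*{ess\,sup}_{\mathbb T}s(\Phi,\Psi)+L_s\varepsilon.$$
*The constant $C_{m,\kappa}$ depends only on $m$ and $\kappa$.*

**Proof.** Let $a(z)=\det(zI-A)$. Then $aG$ is a polynomial, and $G^*=zB^*(I-zA^*)^{-1}$ on $\mathbb T$. Hence $\int G(aQ)G^*=0$ for every $Q\in H^\infty$, and adding $aQ$ to $F_\Phi$ does not change the state covariance.

Let $F_0$ be the polynomial of degree less than $n$ which agrees with $F_\Phi$ at the zeros of $a$, counted with multiplicity. Apply Theorem 5.1, with tolerance $\varepsilon/(4\kappa^2\sqrt{2m})$, to
$$T=\begin{bmatrix}\operatorname{vec}F_\Phi\\ \operatorname{vec}F_\Psi\end{bmatrix},\qquad H=\begin{bmatrix}\operatorname{vec}F_0\\ \operatorname{vec}F_\Psi\end{bmatrix},\qquad U=\begin{bmatrix}aI\\0\end{bmatrix}.$$
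The data have degree at most $C_m(n+\deg\Psi)$, and $\|T\|_\infty\le\kappa\sqrt{2m}$. Let $\operatorname{vec}F_\varepsilon$ be the upper block of $T_\varepsilon$, and put $\Phi_\varepsilon=F_\varepsilon+F_\varepsilon^*$.

The map $T\mapsto(\Phi,\Psi)$ is real-linear of norm $2$. So both inequalities hold, with error $L_s\varepsilon/(2\kappa)$, whenever $s$ is convex and Lipschitz on all Hermitian pairs. The choices $s(X,Y)=\lambda_{\max}(X)$ and $s(X,Y)=-\lambda_{\min}(X)$ show that $(\Phi_\varepsilon,\Psi)\in\mathcal K$. A convex Lipschitz $s$ on $\mathcal K$ extends to all pairs, with the same constant, by $Z\mapsto\min_{Z'\in\mathcal K}\{s(Z')+L_s\|Z-Z'\|\}$. ∎

The integrand of the Alpha divergence in [1] is
$$s_\alpha(X,Y)=\operatorname{tr}\Big[\frac{X^\alpha Y^{1-\alpha}}{\alpha(\alpha-1)}-\frac X{\alpha-1}+\frac Y\alpha\Big],$$
with the two Kullback-Leibler divergences as limits at $\alpha=0$ and $\alpha=1$. It is Lipschitz on $\mathcal K$. It is jointly convex for every real $\alpha$ when $m=1$, and for $-1\le\alpha\le2$ in general [18, 19].

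Within $\mathbb S_\kappa$, Theorem 6.1 therefore covers MinxEnt, the negative values of $\nu$ and the multichannel case. The same $\Phi_\varepsilon$ serves all these criteria, and it respects convex spectral masks up to $\varepsilon$.

The same argument applies to several $H^\infty$ objectives with a structured parameter, as in the decentralized problem of [8].

**Theorem 6.2.** *Let $H_j,U_j,V_j$, $1\le j\le r$, be stable rational matrices whose degrees add up to at most $n$, $n\ge1$. Let $\mathcal Q$ be a complex linear space of matrices on which $X\mapsto(U_j(z)XV_j(z))_{j}$ is injective for every $z\in\mathbb T$. Suppose that some $\mathcal Q$-valued $Q\in H^\infty$ satisfies*
$$\|H_j+U_jQV_j\|_\infty\le1,\qquad 1\le j\le r.$$
*Then, for $0<\varepsilon\le1/2$, a stable rational $\mathcal Q$-valued parameter of degree at most $C'n\varepsilon^{-1}\log^4(1/\varepsilon)$ makes all these norms at most $1+\varepsilon$. The constant $C'$ depends only on $r$ and on the sizes of the matrices.*

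**Proof.** Let $q$ collect the coordinates of $Q$ in a basis of $\mathcal Q$, and let $T$ collect all $k$ entries of the matrices $H_j+U_jQV_j$. Then $T=H+Uq$, where $U$ has full column rank on $\mathbb T$. The degree of $[H\ \,U]$ is at most $n$ times a constant depending only on $r$ and the sizes, and $\|T\|_\infty\le\sqrt k$. The largest of the $r$ matrix norms is a convex 1-Lipschitz function of $T$. Apply (2) with tolerance $\varepsilon/\sqrt k$. ∎

## 7 Features of the degree bound

We now show that neither $n$ nor $1/\varepsilon$ can be replaced by a smaller power in Theorem 5.1. We need a Bernstein-type inequality. The kernel identity in its proof is of the kind used by Rusak and Pekarskii in rational approximation, see [20].

**Lemma 7.1.** *Let $F$ be a stable scalar rational function with $|\operatorname{Re}F|\le\delta$ on $\mathbb T$. For $0<r<1$, the curve $F(re^{i\vartheta})$, $0\le\vartheta\le2\pi$, has length at most $4\pi\delta\deg F$.*

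**Proof.** Let $\Theta$ be a Blaschke product of degree $\deg F$ such that $F/\Theta$ is analytic outside the disc, including at infinity. For $|z|<1$,
$$F'(z)=\frac1{2\pi i}\oint_{\mathbb T}\big(F(\zeta)+\overline{F(\zeta)}\big)\Big(\frac{1-\Theta(z)/\Theta(\zeta)}{\zeta-z}\Big)^2d\zeta .$$
Indeed, every term of the expanded integrand except $F(\zeta)/(\zeta-z)^2$ extends analytically outside the disc and is $O(\zeta^{-2})$ at infinity.

The fraction in parentheses has the modulus of the reproducing kernel of $H^2\ominus\Theta H^2$. If $e_1,\dots,e_{\deg F}$ is an orthonormal basis of this space, it follows that $|F'(z)|\le2\delta\sum_j|e_j(z)|^2$. Each $|e_j|^2$ has mean at most one on $|z|=r$. ∎

Let $0<\varepsilon\le1/2$ and $h\ge\varepsilon$. Define $\varrho=\tanh(\pi h/(4\varepsilon))$ and
$$T(z)=\frac{4\varepsilon}\pi\arctan(\varrho z^n),\qquad h_1=\frac{4\varepsilon}\pi\operatorname{artanh}\varrho^2,\qquad H(z)=\frac{h_1}\varrho z^n,\qquad U(z)=z^{2n}+\varrho^2.\tag{15}$$
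These data have degree $2n$.

**Theorem 7.1.** *For the data (15) we have $T\in\mathcal I$, $\|T\|_\infty=h$ and $|\operatorname{Re}T|\le\varepsilon$. Every rational $F\in\mathcal I$ with $|\operatorname{Re}F|\le\delta$ on $\mathbb T$ satisfies*
$$\deg F\ge\frac{nh}{2\pi\delta}.$$
*In particular, for $h=1$ every rational solution of Problem 2.1 has degree at least $n/(4\pi\varepsilon)$.*

**Proof.** In the disc $|\operatorname{Re}\arctan w|<\pi/4$ and $|\arctan w|\le\operatorname{artanh}|w|$, with equality in the latter on the imaginary axis. This gives the two claims on the size of $T$.

The $2n$ zeros of $U$ lie on a circle, and along it they satisfy $z^n=i\varrho$ and $z^n=-i\varrho$ alternately. At these points both $T$ and $H$ take the values $\pm ih_1$, so $T\in\mathcal I$. Moreover
$$h-h_1=\frac{2\varepsilon}\pi\log\frac{(1+\varrho)^2}{1+\varrho^2}\le\frac\varepsilon2\le\frac h2 .$$
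Every $F\in\mathcal I$ takes the same values at the nodes. The image of the circle therefore has length at least $4nh_1\ge2nh$, and Lemma 7.1 gives the bound. For $h=1$, inequality (2) with $\phi(v)=|\operatorname{Re}v|$ allows us to take $\delta=2\varepsilon$. ∎

**Remark 7.1.** The same example is a scalar spectrum approximation problem. Take $\Psi=1$, $\Phi=1+\operatorname{Re}T$, and a reachable filter bank with poles at $0$ and at the zeros $z_j$ of $U$. Its state covariance determines $F_\Phi$ at these points, because $\int\Phi=2F_\Phi(0)$ and $\int\Phi\,z/(z-z_j)=F_\Phi(z_j)+F_\Phi(0)$.

Here $|\Phi-\Psi|\le\varepsilon$. If a rational density $\tilde\Phi$ has the same covariance and $|\tilde\Phi-\Psi|\le2\varepsilon$, Theorem 7.1 applies to $2F_{\tilde\Phi}-1$ and gives $\deg\tilde\Phi\ge nh/(4\pi\varepsilon)$. For $h=1$ we have $\Phi,\Psi\in\mathbb S_2$, so Theorem 6.1 is also sharp up to the logarithm. Letting $h\to\infty$ shows that its assumption on $\|F_\Phi\|_\infty$ cannot be dropped.

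**Remark 7.2.** Take $h=\sqrt\varepsilon$ in (15). Then $\|T\pm1\|_\infty\le1+2\varepsilon$. A rational $F\in\mathcal I$ which meets both bounds within a factor $1+\varepsilon$ has $|\operatorname{Re}F|\le4\varepsilon$, and hence degree at least $n/(8\pi\sqrt\varepsilon)$. Thus a power of $1/\varepsilon$ is unavoidable in Theorem 6.2, already for two scalar objectives. These two objectives describe the lens used in [8] to show that optimizers can be non-rational.

## 8 Conclusion

We studied how much degree is needed to make a bounded interpolant rational without losing performance. For data of degree $n$ which do not degenerate on the circle, and for errors measured relative to the supremum norm of the interpolant, the worst-case degree is of order $n/\varepsilon$, up to a factor $\log^4(1/\varepsilon)$. One rational solution serves all convex Lipschitz criteria. The trade between degree and accuracy observed in [1] for the scalar Alpha family therefore does not depend on a closed form.

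The lower bounds concern peak criteria, and a particular integral criterion may admit a faster rate. We have not determined whether the logarithmic factor is needed. For $H^\infty$ objectives alone, the exact exponent of $1/\varepsilon$ lies between $1/2$ and $1$ and remains open.
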